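# Exact Low-SNR Bounds for Greedy Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case performance of greedy Bayesian experimental design when each experiment has low signal-to-noise ratio (SNR), the budget is arbitrary, and experiments may be repeated. Existing guarantees tend to $1-1/e$ in this limit. The exact limit is $0.9025\ldots$ for the A- and D-criteria and $0$ for the E-criterion. The greedy mean-square error (MSE) itself is asymptotically at most $1.1080\ldots$ times the optimum, and a budget larger by the factor $1.3455\ldots$ closes the gap. These constants come from an explicit curve that gives the exact limit for every ratio of budgets. The guarantees are non-asymptotic and dimension-free, and they are matched by problems with two parameters and scalar measurements.

## 1 Introduction

A design problem asks for $k$ measurements from a given pool that best estimate an unknown quantity. Greedy selection is the standard heuristic. It attains a fraction $1-1/e$ of the optimal improvement whenever the criterion has diminishing returns [2], a property that the A- and E-criteria lack. Chamon and Ribeiro [1] bounded this failure in terms of the SNR and concluded that the guarantees for both criteria approach $1-1/e$ as the SNR falls. Later work [3, 4] removed the budget and the conditioning from the A-optimal bound but left its limit unchanged.

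How far this limit can be improved depends on the criterion. Let $\gamma\le1$ bound the SNR of each experiment, and compare $\ell$ greedy experiments with the best design of size $k$. Section 3 defines an explicit nondecreasing function $\rho$ with $\rho(1)=0.9025\ldots$ and $\rho(t)=1$ exactly when $t\ge t^\star=1.3455\ldots$. The results are as follows.

1. Greedy A- and D-optimal designs achieve at least a fraction $e^{-2\sqrt\gamma}\rho(\ell/k)$ of the optimal improvement. The MSE of the greedy A-optimal design is within the reciprocal factor of the optimal MSE (Theorem 3).

2. The function $\rho$ cannot be increased at any point, however small the SNR (Theorem 4).

3. Greedy E-optimal design has no positive multiplicative guarantee at any SNR, even with an arbitrarily enlarged budget (Theorem 5).

The bounds are uniform in $k$, which is essential. If $k\gamma\to0$, the data barely change the prior and the A-criterion is nearly additive. The regime of interest is the one in which many weak experiments together are informative.

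**Notation.** Designs are finite multisets, $\#\mathcal D$ counts elements with multiplicity, and sums over $\mathcal D$ include repetitions. Vectors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$.

## 2 Optimal experimental design

The model is that of [1]. A parameter $\theta\in\mathbb R^p$ has prior covariance $R_\theta\succ0$. Each experiment $e$ in a finite pool $\mathcal E$ returns $A_e\theta$ plus independent noise of covariance $R_e\succ0$. The target is $H\theta$, with $H\ne0$. For $M_e=A_e^TR_e^{-1}A_e$, the best affine estimator based on a design $\mathcal D$ has error covariance

$$K(\mathcal D)=H\Big[R_\theta^{-1}+\sum_{e\in\mathcal D}M_e\Big]^{-1}H^T .$$

The three criteria are written here as improvements over the prior, to be maximized:

$$
\begin{aligned}
F_A(\mathcal D)&=\operatorname{Tr}K(\emptyset)-\operatorname{Tr}K(\mathcal D),\\
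F_D(\mathcal D)&=\log\det K(\emptyset)-\log\det K(\mathcal D),\\
F_E(\mathcal D)&=\lambda_{\max}[K(\emptyset)]-\lambda_{\max}[K(\mathcal D)].
\end{aligned}
$$

For $F_D$, the matrix $H$ is assumed to have full row rank.

Given a criterion $F$, let $F^\star=\max_{\#\mathcal D\le k}F(\mathcal D)$. The greedy designs start from $\mathcal G_0=\emptyset$, and $\mathcal G_{i+1}$ adds to $\mathcal G_i$ an experiment that maximizes $F$. As in [1], an experiment may be chosen repeatedly. Ties are broken arbitrarily.

A problem has *SNR at most $\gamma$* if

$$\|B_e\|\le\gamma\quad\text{for all }e\in\mathcal E,\qquad B_e=R_\theta^{1/2}M_eR_\theta^{1/2}. \tag{1}$$

**Remark 1.** In [1], the SNR of $e$ is $\operatorname{Tr}M_e$. We have $\|B_e\|\le\|R_\theta\|\operatorname{Tr}M_e$, with equality for scalar experiments and $R_\theta=I$. The examples in Theorem 4 are of this kind, so they have low SNR under either definition.

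## 3 Ridge functions

The analysis uses the least-squares structure of the criteria in place of approximate supermodularity.

**Definition 1.** A multiset function $F$ is a *ridge function of level $\gamma$* if there are vectors $c_e$ and matrices $C_e$ with $\|C_e\|^2\le\gamma$ such that

$$F(\mathcal D)=\min_x\ \|x\|^2+\sum_{e\in\mathcal D}\|c_e-C_ex\|^2 .$$

Greedy maximization of such a function obeys three inequalities.

**Lemma 1.** *Let $F$ be a ridge function of level $\gamma$, and put $g_i=F(\mathcal G_i)$ and $\delta_i=g_{i+1}-g_i$. There are numbers $\sigma\ge0$, $n_0,n_1,\ldots$, and $\kappa_0\ge\kappa_1\ge\dots\ge0$ with $n_0=\sigma+\kappa_0=F^\star$ such that, for all $i\le j$,*

$$n_i^2\le(1+\gamma)\,k\sigma\,\delta_i, \tag{2}$$

$$(n_i-n_j)^2\le(\kappa_i-\kappa_j)(g_j-g_i), \tag{3}$$

$$(n_i-n_j)^2\le\kappa_j\big[(1+\gamma)(j-i)\delta_i-(g_j-g_i)\big]. \tag{4}$$

*Proof.* See Appendix A.

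The number $n_i$ measures how attractive the optimal design still is at step $i$. By (2), the greedy gains remain large until $n_i$ falls. By (3), any such fall consumes the finite resource $\kappa$. By (4), at low SNR it must also be accompanied by a decline of the greedy gains. Together these constraints determine the worst case.

To describe that worst case, for $a\in[0,1)$ let $b\in(a,1)$ solve

$$\operatorname{artanh}b-\operatorname{artanh}a=\frac{a}{1-a^2}+\frac{2+b}{(1+b)^2}. \tag{5}$$

The function $\operatorname{artanh}b-(2+b)/(1+b)^2$ increases from $-2$ to $\infty$ on $[0,1)$. Hence $b$ is unique and increases continuously with $a$. Define $\rho$ parametrically by

$$t=\frac{4(1-a^2)}{(1+b)^2},\qquad \rho(t)=1-a^2 . \tag{6}$$

As $a$ runs through $[0,1)$, the number $t$ decreases continuously from a value $t^\star$ to $0$. Put $\rho(t)=1$ for $t>t^\star$.

**Theorem 1.** *For every ridge function of level $\gamma\in(0,1]$ and all $k,\ell\ge1$,*

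$$F(\mathcal G_\ell)\ge e^{-2\sqrt\gamma}\,\rho(\ell/k)\,F^\star .$$

*Proof.* See Appendix A.

The curve $\rho$ is already attained when $x$ is one-dimensional.

**Theorem 2.** *Fix $t\in(0,t^\star)$ and let $\ell=\lceil tk\rceil$. For all large $k$ there is a ridge function of level $O(1/k)$, with scalar $C_e$ and scalar $c_e=O(1)$, whose first $\ell$ greedy steps have no ties. It satisfies $F(\mathcal G_\ell)=\Theta(k)$ and*

$$F(\mathcal G_\ell)/F^\star\to\rho(t)\qquad\text{as }k\to\infty .$$

*Proof.* See Appendix A.

## 4 Greedy experimental design at low SNR

The next lemma connects the design criteria to Definition 1. It also covers the reciprocal MSE, which Mussmann [4] used to bound the error that remains after greedy selection.

**Lemma 2.** *Suppose the SNR is at most $\gamma$. Then $F_A$ and*

$$\Pi(\mathcal D)=\frac{\operatorname{Tr}K(\emptyset)}{\operatorname{Tr}K(\mathcal D)}-1$$

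*are ridge functions of level $\gamma$. For each $N$, the function $F_D$ agrees with a ridge function of level $\gamma$ on all designs of size at most $N$.*

*Proof.* See Appendix A.

**Theorem 3.** *Suppose the SNR is at most $\gamma\in(0,1]$, and let $\omega=e^{-2\sqrt\gamma}\rho(\ell/k)$. The greedy A-optimal design satisfies*

$$F_A(\mathcal G_\ell)\ge\omega F_A^\star,\qquad \operatorname{Tr}K(\mathcal G_\ell)\le\omega^{-1}\min_{\#\mathcal D\le k}\operatorname{Tr}K(\mathcal D).$$

*The greedy D-optimal design satisfies $F_D(\mathcal G_\ell)\ge\omega F_D^\star$.*

*Proof.* See Appendix A.

These bounds involve neither the dimension nor the conditioning of $H$, and they depend on the prior only through (1). None of them can be improved in the limit.

**Theorem 4.** *Fix $t\in(0,t^\star)$ and let $\ell=\lceil tk\rceil$. There are problems with $p=2$, $R_\theta=I$, $H=[1\ \ 0]$, scalar experiments, no greedy ties, and SNR tending to zero as $k\to\infty$, for which*

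$$F_A(\mathcal G_\ell)/F_A^\star\to\rho(t),\qquad F_D(\mathcal G_\ell)/F_D^\star\to\rho(t).$$

*For another such sequence, $\operatorname{Tr}K(\mathcal G_\ell)/\min_{\#\mathcal D\le k}\operatorname{Tr}K(\mathcal D)\to1/\rho(t)$.*

*Proof.* See Appendix A.

Thus, for either criterion, the infimum of $F(\mathcal G_\ell)/F^\star$ over all problems of SNR at most $\gamma\le 1$ and all $\ell\ge tk$ lies in

$$\big[e^{-2\sqrt\gamma}\rho(t),\ \rho(t)\big].$$

For $t\ge t^\star$, the upper bound follows by taking $p=1$, a single experiment, and $k\to\infty$. In particular, $t^\star$ is the smallest budget factor at which greedy design matches the optimum in the low-SNR limit.

**Remark 2.** The A-optimal statements of Theorem 4 also hold with $H=I$. Because there are no ties, replacing $H$ by $\operatorname{diag}(1,\zeta)$ for a sufficiently small $\zeta>0$ preserves the greedy choices and changes the ratios arbitrarily little. Taking $H\theta$ as the new parameter then leaves (1) unchanged.

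The E-criterion behaves differently.

**Theorem 5.** *Let $\gamma>0$, $k\ge2$, $\ell\ge1$, and $0<\epsilon\le\gamma/2$. There is a problem with $p=2$, $H=I$, four scalar experiments, SNR at most $\gamma$, and no greedy ties, for which*

$$F_E(\mathcal G_\ell)\le\ell\epsilon,\qquad F_E^\star\ge1-\frac1{1+\gamma\lfloor k/2\rfloor}.$$

*Proof.* See Appendix A.

Letting $\epsilon\to0$ gives ratio zero. This is consistent with the additive theorem in [1]. Put $\epsilon_1=\|H\|^2\|R_\theta\|^2\max_e\|M_e\|$. Theorems 2 and 4 of [1] give

$$F_E(\mathcal G_\ell)\ge\big[1-(1-1/k)^\ell\big]\Big(F_E^\star-\tbinom k2\epsilon_1\Big).$$

However, $K(\emptyset)-K(\mathcal D)\preceq HR_\theta(\sum_{e\in\mathcal D}M_e)R_\theta H^T$ implies $F_E^\star\le k\epsilon_1$. The right-hand side is therefore nonpositive for every $k\ge3$. The additive term vanishes with the SNR, but the optimum vanishes at least as fast.

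## 5 Numerical examples

Solving (5)–(6) gives $\rho(1)=0.90251\ldots$ and $t^\star=1.3455\ldots$. The table compares $\rho$ with the classical curve, with values truncated to three decimals.

| $t=\ell/k$ | $0.5$ | $0.75$ | $1$ | $1.25$ | $t^\star$ |
|---|---|---|---|---|---|
| $1-e^{-t}$ | 0.393 | 0.527 | 0.632 | 0.713 | 0.739 |
| $\rho(t)$ | 0.497 | 0.726 | 0.902 | 0.992 | 1 |

For $\ell=k$, Theorem 3 guarantees more than $1-1/e$ once $\gamma\le0.03$, and more than $0.84$ at $\gamma=10^{-3}$. At high SNR the earlier bounds remain stronger.

At $t=1$ the extremal problem has $a\approx0.312$ and $b\approx0.900$. Each experiment measures the target together with one nuisance parameter. The first greedy choice has about $1.85$ times the target coefficient of the last choice, but about $4.75$ times its nuisance coefficient. Greedy search spends half its budget moving gradually to less contaminated experiments, and then repeats the last one. Repeating that experiment from the start is asymptotically optimal.

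## 6 Related work

**Optimal experimental design.** Adding one experiment at a time goes back to Wynn [9], who studied convergence for a fixed design space as the budget grows. Here the problem may vary with the budget. Rounding convex relaxations gives other approximation algorithms [10, 11], to which Theorems 4 and 5 do not apply. The variational formula for the reciprocal MSE used in Lemma 2 is classical [14].

**Greedy optimization guarantees.** Besides the approximate supermodularity of [1], the main tools are the submodularity ratio [5] and curvature [6, 7]. Harshaw et al. [3] bound the submodularity ratio of $F_A$ in terms of the SNR alone, which gives a guarantee tending to $1-1/e$. Mussmann [4] bounds the ratio of the greedy MSE to the optimal MSE by $1/(1-e^{-1/(1+\gamma)})$ for scalar experiments and shows that linear growth in $\gamma$ is necessary. That bound tends to $1.58\ldots$ at low SNR, whereas the exact limit with repetitions is $1.1080\ldots$.

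Both of those results also hold without repetitions. They rest on the single-experiment estimate that appears as (8) below, which is not new. Curvature bounds can exceed $1-1/e$, but repeating an experiment drives the curvature to one as $k\gamma$ grows. Other recent guarantees assume structure in the prior precision [8].

Optimizing over all trajectories that satisfy a list of inequalities follows the factor-revealing method [12]. The contributions here are the use of (3) and (4), the exact solution of the resulting problem, and its realization by actual designs.

## 7 Conclusions

For designs with repetitions, the low-SNR limit of greedy search is $\rho(\ell/k)$ for the A- and D-criteria and zero for the E-criterion. Several questions remain. Is the $\sqrt\gamma$ correction necessary? Is the limit larger for the D-criterion with $H=I$, or for the A-criterion with both $H$ and $R_\theta$ isotropic? Finally, what is the limit without repetitions? Making many copies of each experiment shows that it is at most $\rho$, but the proof of (2) requires the optimal experiments to remain available.

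## A Proofs

### Proof of Lemma 1

Let $Q_i$ be the quadratic whose minimum defines $F(\mathcal G_i)$, and let $x_i$ be its minimizer. Then

$$Q_i(x)=g_i+(x-x_i)^TY_i(x-x_i),\qquad Y_i=I+\sum_{e\in\mathcal G_i}C_e^TC_e .$$

Consider adding a group of experiments to $\mathcal G_i$. Stack their matrices into $C$ and their residuals $c_e-C_ex_i$ into $r$, and put $S=I+CY_i^{-1}C^T$. By the Woodbury identity, the minimum increases, the minimizer moves, and $Y_i^{-1}$ decreases by, respectively,

$$r^TS^{-1}r,\qquad Y_i^{-1}C^TS^{-1}r,\qquad Y_i^{-1}C^TS^{-1}CY_i^{-1}. \tag{7}$$

For a single experiment, $S\preceq(1+\gamma)I$. The greedy rule therefore gives

$$\|c_e-C_ex_i\|^2\le(1+\gamma)\delta_i\qquad\text{for every }e\in\mathcal E. \tag{8}$$

Let $\mathcal D^\star$ be optimal, let $v$ be its minimizer, and put $z_e=c_e-C_ev$. The normal equation is $v=\sum_{e\in\mathcal D^\star}C_e^Tz_e$. Define

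$$\sigma=\sum_{e\in\mathcal D^\star}\|z_e\|^2,\qquad \kappa_i=v^TY_i^{-1}v,\qquad n_i=\sum_{e\in\mathcal D^\star}z_e^T(c_e-C_ex_i).$$

Then $F^\star=\sigma+\kappa_0$ and $n_i=F^\star-v^Tx_i$, so $n_0=F^\star$. The $\kappa_i$ are nonincreasing. Cauchy–Schwarz and (8) give (2).

Next, $n_i-n_j=v^Td$ with $d=x_j-x_i$. Apply (7) to the group $\mathcal G_j\setminus\mathcal G_i$. Cauchy–Schwarz in the inner product $S^{-1}$, for the vectors $CY_i^{-1}v$ and $r$, gives (3).

Finally, $(v^Td)^2\le\kappa_j\,d^TY_jd$, and

$$d^TY_jd=Q_j(x_i)-g_j=\sum_{e\in\mathcal G_j\setminus\mathcal G_i}\|c_e-C_ex_i\|^2-(g_j-g_i).$$

Together with (8), this proves (4). ∎

### Proof of Theorem 1

Assume $F^\star>0$. Then every $\delta_i$ is positive. Otherwise (8) would make all residuals vanish at $x_i$, the normal equation would give $x_i=0$, and all $c_e$ would be zero.

Since $\rho$ is continuous, it suffices to prove the bound with $\rho=\rho(t)$ for any $t\in(0,t^\star)$ with $t\le\ell/k$. Let $a,b$ be the corresponding parameters, and put $\mu=1-b^2<\rho$ and $\eta=\sqrt\gamma$.

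*Step 1: weights.* For $u\ge0$, let $\xi(u)=1-e^{-2u}$ and

$$w=\min\{1,\xi/\mu\},\qquad h=\min\{\rho,\max\{\mu,\xi\}\},\qquad \phi(u)=e^{-u}\int_0^ue^{v}\frac{w(v)}{h(v)}\,dv .$$

Both $w$ and $h$ are nondecreasing. Directly from the definitions and (6),

$$h(\phi+\phi')=w,\qquad hw\le\xi,\qquad \int_0^\infty e^uw'(u)\,du=\frac{2}{1+b}=\sqrt{t/\rho}. \tag{9}$$

The ratio $w/h$ equals $\xi/\mu^2$ up to $u=\log(1/b)$, then $1/\xi$ up to $u=\log(1/a)$, and $1/\rho$ afterwards. Substituting $s=e^{-v}$ and using (5),

$$
\begin{aligned}
\frac{\phi(\log(1/a))}{a}
&=\int_b^1\frac{1-s^2}{\mu^2s^2}\,ds+\int_a^b\frac{ds}{s^2(1-s^2)}\\
&=\frac1a-\frac{2+b}{(1+b)^2}+\operatorname{artanh}b-\operatorname{artanh}a=\frac1{a\rho}.
\end{aligned}
$$

Hence $\phi=1/\rho$ and $\phi'=0$ for $u\ge\log(1/a)$. Also $\phi'(0)=0$ and $(e^u\phi')'=e^u(w/h)'$. Thus $e^u\phi'$ first increases from zero and then decreases to zero. It follows that $\phi$ is nondecreasing from $0$ to $1/\rho$.

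*Step 2: indexing the run by its gains.* The greedy gains need not be monotone, so consider the least concave majorant of the points $(i,g_i)$, $0\le i\le\ell$. Let $q_1\ge\dots\ge q_\ell>0$ be its slopes on the unit intervals. Rescale all $c_e$ by a common factor so that $q_\ell=1$, and write $q_r=e^{2u_r}$.

For $u\ge0$, let $i(u)=\#\{r:u_r>u\}$, which is less than $\ell$. This index is zero or a corner of the majorant, so

$$g_{i(u)}=\sum_{r:\,u_r>u}q_r,\qquad \delta_{i(u)}\le q_{i(u)+1}\le e^{2u}. \tag{10}$$

Define the piecewise linear functions

$$\bar n(u)=\frac1\eta\int_u^{u+\eta}n_{i(v)}\,dv,\qquad \bar\kappa(u)=\frac1\eta\int_u^{u+\eta}\kappa_{i(v)}\,dv .$$

For large $u$ they equal $F^\star$ and $\kappa_0$. Moreover, $\bar\kappa$ is nondecreasing and $\bar\kappa(u)\ge\kappa_{i(u)}$.

By (2) and (10),

$$\bar n(u)\le\sqrt{k\sigma}\;e^{u+\eta}\sqrt{1+\eta^2}\;\frac{1-e^{-\eta}}{\eta}\le\sqrt{k\sigma}\;e^{u+\eta}. \tag{11}$$

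The last step uses $(1-e^{-\eta})/\eta\le(1+\eta/2)^{-1}$ and $\sqrt{1+\eta^2}\le1+\eta/2$ for $\eta\le1$.

Let $\psi(v)=[(1+\gamma)e^{2v}-1]/\eta$ and $\mathcal R(u)=\{r:u<u_r\le u+\eta\}$. Put

$$P_1(u)=\frac1\eta\sum_{r\in\mathcal R(u)}q_r,\qquad P_2(u)=\frac1\eta\sum_{r\in\mathcal R(u)}q_r\,\psi(u+\eta-u_r).$$

For $i=i(u+\eta)$ and $j=i(u)$ we have, almost everywhere, $\bar n'=(n_i-n_j)/\eta$ and $\bar\kappa'=(\kappa_i-\kappa_j)/\eta$. Also $j-i=\#\mathcal R(u)$. So (3), (4), and (10) give

$$(\bar n')^2\le\bar\kappa'P_1,\qquad (\bar n')^2\le\bar\kappa P_2 . \tag{12}$$

*Step 3: integration.* Since $w$ rises from $0$ to $1$,

$$F^\star=\int_0^\infty w'\bar n\,du+\int_0^\infty w\bar n'\,du . \tag{13}$$

By (9), (11), and $tk\le\ell$, the first integral is at most $e^\eta\sqrt{\sigma\ell/\rho}$.

For the second, split $w=h\phi+h\phi'$ and use one inequality of (12) on each part:

$$w|\bar n'|\le h\phi\sqrt{\bar\kappa'P_1}+h\phi'\sqrt{\bar\kappa P_2}\le\sqrt{(\phi\bar\kappa)'}\,\sqrt{h^2\phi P_1+h^2\phi'P_2}.$$

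Since $\int_0^\infty(\phi\bar\kappa)'=\kappa_0/\rho$, Cauchy–Schwarz bounds the second integral in (13) by $\sqrt{\kappa_0J/\rho}$, where

$$J=\int_0^\infty\big(h^2\phi P_1+h^2\phi'P_2\big)\,du .$$

*Step 4: bounding $J$.* The mean of $\psi$ on $[0,\eta]$ is

$$\bar\psi=\frac{e^{2\eta}-1-2\eta}{2\eta^2}+\frac{e^{2\eta}-1}{2}.$$

Comparing power series places the first term between $1$ and $1+(e^{2\eta}-1)/3$. Hence $1\le\bar\psi\le e^{2\eta}$.

Extend $h^2\phi$, $h^2\phi'$, and $hw$ by zero to negative arguments. The contribution of index $r$ to $J$ is

$$q_r\operatorname{avg}\big[h^2\phi+\psi\,h^2\phi'\big].$$

Here the average is over $v\in[0,\eta]$, the function $\psi$ is evaluated at $v$, and the other functions are evaluated at $u_r-\eta+v$. Both $\psi$ and $h^2\phi$ are nonnegative and nondecreasing. Chebyshev's integral inequality and $\bar\psi\ge1$ give

$$\operatorname{avg}[h^2\phi]\le\operatorname{avg}[\psi\,h^2\phi].$$

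By (9), the contribution is therefore at most

$$q_r\operatorname{avg}[\psi\,hw]\le q_r\,\bar\psi\,\xi(u_r)=\bar\psi\,(q_r-1).$$

Summing over $r$ yields $J\le e^{2\eta}(g_\ell-\ell)$.

Substituting into (13) and applying Cauchy–Schwarz once more,

$$F^\star\le\frac{e^\eta}{\sqrt\rho}\Big(\sqrt{\sigma\ell}+\sqrt{\kappa_0(g_\ell-\ell)}\Big)\le\frac{e^\eta}{\sqrt\rho}\sqrt{(\sigma+\kappa_0)\,g_\ell}.$$

Since $\sigma+\kappa_0=F^\star$, this is $g_\ell\ge e^{-2\eta}\rho F^\star$. ∎

### Proof of Theorem 2

Let $a,b$, and $\rho=1-a^2$ correspond to $t$, and put $\mu=1-b^2$. On $[a,1]$ define the continuous nondecreasing function

$$r(s)=\begin{cases}\mu/(1-s^2),& a\le s\le b,\\ 1,& b\le s\le1.\end{cases}$$

Direct integration and (5) give

$$\int_a^br^2\,ds=1-b,\qquad \nu:=1+\int_a^1\frac r{s^2}\,ds=\frac{\mu}{a\rho}+\frac2{1+b}. \tag{14}$$

On $[a,b]$ we have $r^2/s^2=r^2+\mu r/s^2$. Consequently,

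$$\int_a^1\frac{r^2}{s^2}\,ds=(1-b)+\mu\Big(\nu-\frac1b\Big)+\Big(\frac1b-1\Big)=\mu\nu . \tag{15}$$

*Construction.* Let $\Delta=2(1-b)/\ell$. Choose $a=s_0<\dots<s_\ell=1$ so that $r^2$ has integral $\Delta$ on each $[s_j,s_{j+1}]$. Put $\alpha_j=\sqrt{s_{j+1}-s_j}$. Then $\alpha_j=\sqrt\Delta/r_j$, where $r_j$ is a value of $r$ on that interval. The $\alpha_j$ are therefore nonincreasing and $O(k^{-1/2})$. For $\ell\ge2$ we have $\alpha_{\ell-1}=\sqrt\Delta$.

For $0\le j<\ell$, define

$$y_0=0,\qquad y_{j+1}=y_j+\frac{\alpha_j}{s_js_{j+1}},\qquad L_j(y)=\frac1{s_j}-\alpha_j(y-y_j).$$

The pool consists of the distinct affine functions among the $L_j$, and

$$F(\mathcal D)=\min_y\ ay^2+\sum_{j\in\mathcal D}L_j(y)^2 .$$

With $x=\sqrt a\,y$, this is a ridge function with $c_j=L_j(0)$ and $C_j=\alpha_j/\sqrt a$. Its level is $O(1/k)$.

We have $L_j(y_{j+1})=1/s_{j+1}$. So $L_{j+1}-L_j$ vanishes at $y_{j+1}$ and has nonnegative slope. This has three consequences:

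- At $y_j$, the line $L_j$ is a highest line, and $L_0(y_j)\le L_i(y_j)$ for $i\le j$.
- Lines with equal slopes coincide.
- The intercepts satisfy $0<c_j\le1/a$.

Since $\sqrt\Delta\,\alpha_j=r_j(s_{j+1}-s_j)$, Riemann sums and (14) give $\sqrt\Delta\,y_\ell\to\nu-1$. Also $r_0\to\mu/\rho$. Hence

$$L_0(y_\ell)\to\frac1a-\frac\rho\mu(\nu-1)=-\frac{\rho}{(1+b)^2}>-1 .$$

Take $k$ large enough that $L_0(y_\ell)>-1$.

*The greedy run.* We show by induction that greedy search selects $L_0,\dots,L_{\ell-1}$ in order, and that its quadratic after $j$ steps is $g_j+s_j(y-y_j)^2$. For this quadratic, the gain from $L_i$ is

$$\frac{s_j\,L_i(y_j)^2}{s_j+\alpha_i^2}.$$

For $i=j$ this equals $1/(s_js_{j+1})$. Consider a line $L_i\ne L_j$.

If $i<j$, then $\alpha_i>\alpha_j$ and

$$-1/s_j\le-1<L_0(y_\ell)\le L_0(y_j)\le L_i(y_j)\le1/s_j .$$

Its gain is therefore strictly smaller.

If $i>j$, then

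$$0<L_i(y_j)=L_i(y_{j+1})+\frac{\alpha_i\alpha_j}{s_js_{j+1}}\le\frac{s_j+\alpha_i\alpha_j}{s_js_{j+1}}.$$

Since $\alpha_i\ne\alpha_j$, Cauchy–Schwarz gives $(s_j+\alpha_i\alpha_j)^2<(s_j+\alpha_i^2)s_{j+1}$. Its gain is again strictly smaller.

Thus $L_j$ is the unique choice. Adding $L_j^2$ changes the leading coefficient to $s_{j+1}$ and the minimizer to $y_{j+1}$, which completes the induction. By (15),

$$\Delta\,F(\mathcal G_\ell)=\sum_{j<\ell}\frac{r_j^2(s_{j+1}-s_j)}{s_js_{j+1}}\to\mu\nu .$$

In particular, $F(\mathcal G_\ell)=\Theta(k)$.

*A better design.* Let $\mathcal D$ consist of $k$ copies of $L_{\ell-1}$. Its intercept is $c_{\ell-1}=1+\sqrt\Delta\,y_\ell\to\nu$, and

$$\Delta\,F(\mathcal D)=\frac{c_{\ell-1}^2}{1/(k\Delta)+1/a}.$$

By (6) and (14), the denominator tends to

$$\frac{2\rho}{\mu(1+b)}+\frac1a=\frac{\rho\nu}\mu .$$

So $\Delta F(\mathcal D)\to\mu\nu/\rho$, and $\limsup F(\mathcal G_\ell)/F^\star\le\rho$. Theorem 1 gives the reverse inequality for the lower limit. ∎

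### Proof of Lemma 2

Put $W=R_\theta^{1/2}H^T$ and $Y=I+\sum_{e\in\mathcal D}B_e$, so that $K(\mathcal D)=W^TY^{-1}W$. Completing the square gives

$$F_A(\mathcal D)=\min_X\ \|X\|_F^2+\sum_{e\in\mathcal D}\|B_e^{1/2}W-B_e^{1/2}X\|_F^2 . \tag{16}$$

The map $X\mapsto B_e^{1/2}X$ has squared norm at most $\gamma$, so this is a ridge function of level $\gamma$.

For $\Pi$, scale $H$ so that $\|W\|_F=1$. By Cauchy–Schwarz,

$$1/\langle W,Y^{-1}W\rangle=\min\{\langle U,YU\rangle:\langle W,U\rangle=1\}.$$

Writing $U=W-X$ shows that $\Pi(\mathcal D)$ is the minimum in (16) restricted to the subspace $\langle W,X\rangle=0$. This is again a ridge function of level $\gamma$.

For $F_D$, let the columns of $V$ be an orthonormal basis of the range of $W$. Then $F_D(\mathcal D)=-\log\det(V^TY^{-1}V)$. For $\tau\ge0$, define

$$F_\tau(\mathcal D)=\operatorname{Tr}V^T\big[(I+\tau VV^T)^{-1}-(Y+\tau VV^T)^{-1}\big]V\ \ge0 .$$

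This is the A-criterion for target matrix $V^T$, prior precision $I+\tau VV^T\succeq I$, and information matrices $B_e$. It is therefore a ridge function of level $\gamma$. Moreover,

$$\int_0^\Lambda F_\tau(\mathcal D)\,d\tau=\log\det\big[(1+\Lambda)I\big]-\log\det\big[I+\Lambda V^TY^{-1}V\big],$$

where both matrices have the order of $V^TV$. The right-hand side tends to $F_D(\mathcal D)$ as $\Lambda\to\infty$.

Richter's theorem [13] states that the integral of an integrable $\mathbb R^d$-valued function against a nonnegative measure is a nonnegative combination of finitely many of its values. Apply it to $\tau\mapsto(F_\tau(\mathcal D))_{\#\mathcal D\le N}$. On these designs, $F_D$ is a finite nonnegative combination of the $F_\tau$. Ridge functions of level $\gamma$ are closed under such combinations: rescale the $c_e$ and take direct sums. ∎

### Proof of Theorem 3

The bounds for $F_A$ and $F_D$ follow from Theorem 1 and Lemma 2 with $N=\max\{k,\ell\}$. The functions $F_A$ and $\Pi$ have the same greedy and optimal designs. Since $\omega\le1$, Theorem 1 gives

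$$1+\Pi(\mathcal G_\ell)\ge1+\omega\Pi^\star\ge\omega(1+\Pi^\star),$$

which is the MSE bound. ∎

### Proof of Theorem 4

Take the ridge function $F$ of Theorem 2. Let experiment $e$ have unit noise variance and $A_e=[\epsilon c_e\ \ C_e]$. With $R_\theta=I$ and $H=[1\ \ 0]$, a Schur complement gives

$$K(\mathcal D)^{-1}=1+\epsilon^2\Big[\sum_{e\in\mathcal D}c_e^2-\frac{(\sum_{e\in\mathcal D}c_eC_e)^2}{1+\sum_{e\in\mathcal D}C_e^2}\Big]=1+\epsilon^2F(\mathcal D).$$

Both criteria are strictly increasing functions of $F$, so they have the same greedy and optimal designs as $F$. The SNR is $O(\epsilon^2+1/k)$, and both $F(\mathcal G_\ell)$ and $F^\star$ are $\Theta(k)$.

For $\epsilon=1/k$, both $F_A$ and $F_D$ equal $(1+o(1))\epsilon^2F$ on these designs, which gives the first two limits. For $\epsilon=k^{-1/4}$, the MSE ratio is

$$\frac{1+\epsilon^2F^\star}{1+\epsilon^2F(\mathcal G_\ell)}\to\frac1{\rho(t)} .\qquad∎$$

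### Proof of Theorem 5

Take $R_\theta^{-1}=\operatorname{diag}(1,1+\epsilon)$, unit noise variances, and the four observation rows

$$\sqrt{2\epsilon}\,[1\ \ 0],\qquad\sqrt{2\epsilon}\,[0\ \ 1],\qquad\sqrt{\gamma/2}\,[1\ \ 1],\qquad\sqrt{\gamma/2}\,[1\ \ {-1}].$$

The SNR is at most $\gamma$. Greedy search maximizes the smallest eigenvalue of the posterior precision.

Suppose that after $j$ steps this precision is diagonal, with entries $1+j\epsilon$ and $1+(j+1)\epsilon$ in some order. Measuring the coordinate with the smaller entry raises the smallest eigenvalue by $\epsilon$ and reproduces this form with $j+1$. Measuring the other coordinate gains nothing. Either of the last two experiments gains at most $\epsilon/2$, as the Rayleigh quotient at a unit vector orthogonal to its row shows. By induction,

$$F_E(\mathcal G_\ell)=1-\frac1{1+\ell\epsilon}\le\ell\epsilon .$$

The last two experiments together add $\gamma I$ to the precision. Using $\lfloor k/2\rfloor$ such pairs gives the bound on $F_E^\star$. ∎
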